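# A short convergence proof for fuzzy C means clustering with a general membership degree weighting function

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha and Das (2017) replaced the weight $u^m$ of Fuzzy C Means (FCM) by a general increasing, strictly convex, differentiable function $g$. Their main theorem states that the resulting iteration terminates at a partial optimum with no empty cluster, or has a subsequence converging to one. We give a short, self-contained proof. For $n$ distinct patterns, $2\le c\le n$ clusters and every $g$ in their class, all limit points of every infinite orbit of their operator are such optima. The proof needs neither Zangwill's theorem nor any continuity or closedness of the updates. If $g'(0^+)=0$, an infinite orbit exists from every start in the convex hull of the data. If $g'(0^+)>0$, its existence has to be assumed. A four-point example shows that the update equations may then have no solution, and that replacing them by exact minimization can make the conclusion false.

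**Keywords:** Fuzzy clustering; Weighting function; Alternating optimization; Empty clusters; Convergence analysis

## 1. Introduction

Center-based fuzzy clustering describes a dataset by a few cluster representatives and by the degree to which each pattern belongs to each cluster. The FCM algorithm of Dunn [4] and Bezdek [1] updates the two alternately, so as to reduce a sum of squared distances in which a membership $u$ carries the weight $u^m$. Klawonn and Höppner [8,9] proposed other weights, and observed that a positive slope at the origin allows memberships to vanish. Saha and Das [10] collected these choices in the class of Consistent Membership-degree Weighting Functions (CMWFs), and stated a convergence theorem for the whole class [10, Theorem 5].

Convergence of FCM has been approached in three main ways. The classical analysis [1,3] verifies the hypotheses of Zangwill's theorem [13]. The analysis in [10] does the same, through four preliminary theorems, five lemmas and the closed graph theorem. Later work on general divergences [11] also rests on continuity of the clustering operator. A second approach, taken by Höppner and Klawonn [7] and by Gröll and Jäkel [6], eliminates the memberships through closed formulas, which a general CMWF does not have. The third and shortest approach is to invoke the general theory of alternating optimization [2,5,12].

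Two obstacles keep the general theory from giving the theorem of [10]:

1. The admissible membership matrices are those with no empty cluster. Contrary to [10, Lemma 1], this set is not compact.
2. The theorem asserts strict optimality of the representatives. This fails if a cluster becomes empty in the limit, which can happen under exact alternating minimization.

Both obstacles disappear once empty clusters are ruled out. The contributions of this article are the following:

1. For distinct patterns, $2\le c\le n$ and every CMWF, we prove that all limit points of an infinite orbit lie in the solution set of [10]. The proof consists of one passage to the limit and one lemma excluding empty clusters.
2. We show that infinite orbits always exist when $g'(0^+)=0$. An example shows that the existence assumption cannot be dropped in general, so the statement in [10] needs this qualification.

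The passage to the limit (Lemma 3) is the familiar two-block argument, in the spirit of [5,12], and we claim no novelty for it. Lemmas 1 and 2 are routine, and the role of $g'(0^+)$ in Lemma 2 goes back to [8,9]. To our knowledge, the convex hull argument in Lemma 4 and the example are new. No convergence theorem and no lemma of [10] is used.

Section 2 sets up the problem and the algorithm. Section 3 contains the whole proof. Section 4 presents the example, and Section 5 concludes.

## 2. Clustering with a general weighting function

In this section, we recall the setting of [10].

### 2.1. The weighting function

**Definition 1.** A CMWF is a strictly increasing, strictly convex, differentiable function $g$ on $(0,1)$ with $g(0^+)=0$ and $g(1^-)=1$. We extend it continuously to $[0,1]$.

The derivative $g'$ is positive and strictly increasing on $(0,1)$. We write

$$a=\lim_{u\to0^+}g'(u)=\lim_{u\to0^+}\frac{g(u)}{u}\ \ge 0 .$$

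We have $a=0$ for $u^m$ with $m>1$, and for the function used in the experiments of [10]. We have $a>0$ for the weights proposed in [8,9].

### 2.2. Problem formulation

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be distinct patterns, as in [10]. Let $\mathcal B$ be their convex hull, and let $2\le c\le n$. Denote by $\mathcal M$ the compact set of nonnegative $n\times c$ matrices whose rows sum to $1$. Cluster $j$ is *empty* in $\mathbf U\in\mathcal M$ if column $j$ is zero. The admissible set $\mathcal U_{c,n}$ consists of the matrices in $\mathcal M$ with no empty cluster.

For $\mathbf U\in\mathcal M$ and $\mathcal Z=(\mathbf z_1,\dots,\mathbf z_c)\in\mathcal B^c$, the objective is the continuous function

$$f(\mathbf U,\mathcal Z)=\sum_{i=1}^n\sum_{j=1}^c g(u_{ij})\,d_{ij},\qquad d_{ij}=\|\mathbf x_i-\mathbf z_j\|^2 .$$

The inner sum is the *cost* of $\mathbf x_i$. A pattern is *covered* at $\mathcal Z$ if it equals one of the representatives, and *free* otherwise.

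If all costs are zero, each of the $n\ge c$ distinct patterns equals the representative of a nonempty cluster. Hence

$$f(\mathbf U,\mathcal Z)=0\ \Longrightarrow\ \mathbf U\in\mathcal U_{c,n}. \tag{1}$$

**Definition 2.** The solution set $\mathcal T$ consists of the pairs $(\mathbf U^*,\mathcal Z^*)\in\mathcal U_{c,n}\times\mathcal B^c$ such that

$$f(\mathbf U^*,\mathcal Z^*)\le f(\mathbf U,\mathcal Z^*)\quad\text{for all }\mathbf U\in\mathcal U_{c,n},$$

$$f(\mathbf U^*,\mathcal Z^*)< f(\mathbf U^*,\mathcal Z)\quad\text{for all }\mathcal Z\in\mathcal B^c\setminus\{\mathcal Z^*\}.$$

### 2.3. The clustering operator

**Definition 3.** $T_{memb}(\mathcal Z)$ is the set of $\mathbf U\in\mathcal M$ in which every covered pattern has cost zero, and every free pattern $\mathbf x_i$ satisfies, for some $\lambda_i$,

$$u_{ij}\in(0,1),\qquad g'(u_{ij})\,d_{ij}=\lambda_i\qquad(j=1,\dots,c). \tag{2}$$

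For $\mathbf U\in\mathcal U_{c,n}$, $T_{cent}(\mathbf U)\in\mathcal B^c$ is the tuple of weighted means

$$\bar{\mathbf z}_j=\sum_i g(u_{ij})\,\mathbf x_i\Big/\sum_i g(u_{ij}).$$

These are the rules (8) and (9) of [10]. The condition $u_{ij}\in(0,1)$ is implicit there, since $(0,1)$ is the domain of $g'$. A pattern covered by several representatives may be shared among them arbitrarily.

Note that $T_{memb}(\mathcal Z)\subseteq\mathcal U_{c,n}$. This follows from (2) if some pattern is free, and from (1) otherwise.

**Definition 4.** An *orbit* from $\mathcal Z^{(0)}\in\mathcal B^c$ is a sequence satisfying

$$\mathbf U^{(t)}\in T_{memb}(\mathcal Z^{(t-1)}),\qquad \mathcal Z^{(t)}=T_{cent}(\mathbf U^{(t)})\qquad(t=1,2,\dots).$$

These are the iterates of the operator $J$ of [10]. An orbit that terminates at a fixed point is regarded as constant from then on.

## 3. Convergence analysis

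We first check that each update is a minimization. We then pass to the limit and show that no cluster is lost.

### 3.1. The partial optimization problems

**Lemma 1.** *Fix $\mathbf U\in\mathcal M$. Then $\mathcal Z$ minimizes $f(\mathbf U,\cdot)$ over $\mathcal B^c$ if and only if*

$$\sum_i g(u_{ij})(\mathbf x_i-\mathbf z_j)=\mathbf 0\qquad(j=1,\dots,c). \tag{3}$$

*If $\mathbf U\in\mathcal U_{c,n}$, the only minimizer is $T_{cent}(\mathbf U)$.*

**Proof.** An empty cluster contributes nothing to $f$ or to (3). A nonempty cluster contributes a constant plus $\big(\sum_i g(u_{ij})\big)\|\mathbf z_j-\bar{\mathbf z}_j\|^2$ to $f$, and $\bar{\mathbf z}_j\in\mathcal B$. □

**Lemma 2.** *Fix $\mathcal Z\in\mathcal B^c$, and consider the minimizers of $f(\cdot,\mathcal Z)$ over $\mathcal M$.*

1. *In every minimizer, the covered patterns have cost zero.*
2. *Every member of $T_{memb}(\mathcal Z)$ is a minimizer.*
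3. *If $a=0$, every minimizer belongs to $T_{memb}(\mathcal Z)$.*

**Proof.** The rows are minimized separately, and a covered pattern can be given cost zero. This proves part 1.

If row $i$ satisfies (2) and $(w_j)$ is any probability vector, convexity gives

$$\sum_j\big(g(w_j)-g(u_{ij})\big)d_{ij}\ \ge\ \sum_j g'(u_{ij})\,d_{ij}\,(w_j-u_{ij})=\lambda_i\sum_j(w_j-u_{ij})=0. \tag{4}$$

This proves part 2.

Now let $a=0$, let $\mathbf U$ be a minimizer, and let $\mathbf x_i$ be free. Suppose $u_{ij}=0$, and choose $k$ with $u=u_{ik}>0$. Convexity gives $g(u-\epsilon)\le(1-\epsilon/u)g(u)$. Moving membership $\epsilon$ from $k$ to $j$ therefore changes the cost by at most

$$g(\epsilon)\,d_{ij}-\epsilon\,g(u)\,d_{ik}/u .$$

This is negative for small $\epsilon>0$, because $g(\epsilon)/\epsilon\to0$ and $d_{ik}>0$. So all entries of the row lie in $(0,1)$. The derivative of the cost under a transfer between any two entries must then vanish, which is (2). □

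### 3.2. Limit points of the iteration

Fix an infinite orbit. Its limit points are taken in the compact set $\mathcal M\times\mathcal B^c$.

**Lemma 3.** *The values $f_t=f(\mathbf U^{(t)},\mathcal Z^{(t)})$ converge to some $L\ge0$. Every limit point $(\mathbf U^*,\mathcal Z^*)$ satisfies, for all $\mathbf U\in\mathcal M$ and $\mathcal Z\in\mathcal B^c$,*

$$f(\mathbf U^*,\mathcal Z^*)=L,\qquad L\le f(\mathbf U,\mathcal Z^*),\qquad L\le f(\mathbf U^*,\mathcal Z).$$

**Proof.** By Lemmas 1 and 2,

$$f_{t+1}\le f(\mathbf U^{(t+1)},\mathcal Z^{(t)})\le f(\mathbf U,\mathcal Z^{(t)}),\qquad f_t\le f(\mathbf U^{(t)},\mathcal Z).$$

Taking $\mathbf U=\mathbf U^{(t)}$ shows that $f_t$ is nonincreasing, so it has a limit $L\ge0$. Now let $t\to\infty$ along a subsequence converging to $(\mathbf U^*,\mathcal Z^*)$. □

**Lemma 4.** *No limit point $(\mathbf U^*,\mathcal Z^*)$ has an empty cluster.*

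**Proof.** If $a=0$, Lemmas 3 and 2 give $\mathbf U^*\in T_{memb}(\mathcal Z^*)\subseteq\mathcal U_{c,n}$. If $L=0$, apply (1). So assume $a>0$ and $L>0$.

*For large $t$, every vertex of $\mathcal B$ is a free pattern at $\mathcal Z^{(t)}$.* At any limit point, (3) holds by Lemmas 3 and 1. Since $L>0$, one of the sums in (3) has a nonzero term, and hence at least two. The two patterns concerned have positive cost, so they are free by Lemma 2. Being free is an open condition, so by compactness at least two patterns are free at $\mathcal Z^{(t)}$ for all large $t$. By (2), each representative in $\mathcal Z^{(t+1)}$ is a mean giving positive weight to both, and so is not a vertex of $\mathcal B$. Since all vertices are patterns, the claim follows.

*Each cluster keeps a share of some vertex.* Fix $j$ and a large $t$. Let $\mathbf z_k$ and $d_{ik}$ refer to $\mathcal Z^{(t-1)}$. The function

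$$\mathbf x\mapsto\sum_{k=1}^c\big(\|\mathbf x-\mathbf z_k\|^2-\|\mathbf x-\mathbf z_j\|^2\big)$$

is affine, and it is nonnegative at $\mathbf z_j\in\mathcal B$. It is therefore nonnegative at some vertex $\mathbf x_i$, which means $c\,d_{ij}\le\sum_k d_{ik}$. This vertex is free, so $d_{ik}=\lambda_i/g'(u^{(t)}_{ik})$ with $\lambda_i>0$. Since $g'>a$ and some $u^{(t)}_{ik}$ is at least $1/c$, we obtain

$$\frac{c}{g'(u^{(t)}_{ij})}\ \le\ \sum_{k=1}^c\frac1{g'(u^{(t)}_{ik})}\ \le\ \frac{c-1}{a}+\frac1{g'(1/c)}\ <\ \frac ca .$$

If column $j$ of $\mathbf U^{(t)}$ tended to zero along a subsequence, the first expression would tend to $c/a$. This is impossible, because the third is a constant smaller than $c/a$. □

**Theorem 1.** *Let the patterns be distinct, let $2\le c\le n$, let $g$ be any CMWF, and let $\mathcal Z^{(0)}\in\mathcal B^c$.*

1. *Every infinite orbit from $\mathcal Z^{(0)}$ has a limit point, and all its limit points lie in $\mathcal T$. In particular, it terminates at a point of $\mathcal T$ or has a subsequence converging to a point of $\mathcal T$.*
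2. *If $a=0$, every orbit can be continued indefinitely. The orbits are then exactly the sequences produced by exact alternating minimization of $f$ over $\mathcal U_{c,n}\times\mathcal B^c$.*

**Proof.** Limit points exist by compactness. At any of them, $\mathbf U^*\in\mathcal U_{c,n}$ by Lemma 4, and each block is optimal for the other by Lemma 3. Optimality of $\mathcal Z^*$ is strict by Lemma 1. This proves part 1.

If $a=0$, Lemma 2 identifies $T_{memb}(\mathcal Z)$ with the set of minimizers of $f(\cdot,\mathcal Z)$ over the compact set $\mathcal M$. This set is nonempty and lies in $\mathcal U_{c,n}$. Together with Lemma 1, this proves part 2. □

Part 1 gives the conclusion of [10, Theorem 5] whenever the sequence in that theorem exists.

## 4. An example with a positive slope at the origin

In this section, we show that the existence assumption in Theorem 1 cannot be removed, even by defining the membership update as an exact minimization. The proof above does not depend on this section.

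### 4.1. Dataset and weighting function

Take the patterns $-4,-2,2,4$ on the real line, with $c=3$ and

$$g(u)=\frac{2u+3u^2}{5}.$$

This is a CMWF from the polynomial family of [9]. Its derivative increases from $2/5$ to $8/5$. Put $\mathcal Z_\eta=(-3-\eta,\ 0,\ 3+\eta)$, and start from $\mathcal Z^{(0)}=\mathcal Z_{1/4}$.

### 4.2. Behavior of the two update rules

**Proposition 1.** *In this example, $T_{memb}(\mathcal Z^{(0)})$ is empty. Exact alternating minimization over $\mathcal U_{c,n}\times\mathcal B^c$ (Algorithm 1 of [10], without its stopping test) is uniquely defined at every step. It never enters $\mathcal T$, and it converges to a point outside $\mathcal T$.*

**Proof.** The pattern $4$ is free at $\mathcal Z^{(0)}$, and its squared distances to the last two representatives are $16$ and $9/16$. Any two values of $g'$ have ratio at most $4$, so (2) has no solution.

Now consider exact minimization at $\mathcal Z_\eta$, where $0<\eta\le1/4$. Put $r=1+\eta$ and

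$$\epsilon=\frac{4(r^2-1)}{3(r^2+4)},\qquad\text{so that}\qquad 4g'(\epsilon)=r^2g'(1-\epsilon).$$

Since $2(r+1)\le r^2+4$, we have $0<\epsilon\le2\eta/3$.

As in (4), a row is optimal if $g'(u_{ij})d_{ij}$ has a common value $\lambda_i$ on its positive entries and is at least $\lambda_i$ on its zero entries. It is then the unique optimum, by strict convexity. The following rows pass this test:

- For the pattern $2$, the row $(0,\epsilon,1-\epsilon)$. Here $\lambda_i=4g'(\epsilon)\le 32/5<\tfrac25(5+\eta)^2$.
- For the pattern $4$, the row $(0,0,1)$. Here $\lambda_i=\tfrac85(1-\eta)^2<\tfrac25\cdot16$.

The rows of $-2$ and $-4$ are their mirror images. The resulting matrix lies in $\mathcal U_{c,n}$.

Let $w=g(1-\epsilon)$. The new representatives are $\mathcal Z_{\eta'}$, where $\eta'=(1-w)/(1+w)$. From

$$0<1-w\le\tfrac85\epsilon\le\tfrac{16}{15}\eta\le\tfrac4{15}$$

we get $0<\eta'\le\tfrac8{13}\eta$. Thus the iteration continues forever, and both $\eta$ and $\epsilon$ decrease strictly to $0$.

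The unique optimal membership matrix changes at every step, so no iterate lies in $\mathcal T$. In the limit the middle cluster is empty, so the limit is not in $\mathcal T$ either. □

The sequence in Proposition 1 satisfies the conclusion of Lemma 3, by the same proof. Hence a general result on alternating minimization cannot by itself take the place of Lemma 4.

## 5. Conclusion

For distinct patterns and $2\le c\le n$, the convergence theorem for CMWF clustering follows from two facts. The inequalities defining the updates pass to the limit, and no cluster empties along an infinite orbit. When $g'(0^+)=0$, as in classical FCM, the second fact is a one-line consequence of the first and Lemma 2, and the theorem holds from every start in $\mathcal B^c$. When $g'(0^+)>0$, it holds whenever the update equations remain solvable, and exact minimization can lose a cluster otherwise. It would be useful to find conditions on the data and the initialization that prevent this loss.
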